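\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ucnf}{\mathrm{CNF}^{\forall}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Cost of Branching in Delta-Decision Procedures for Exists-Forall Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The delta-decision procedure of Kong, Solar-Lezama and Gao prunes a box with one counterexample at a time and branches when pruning stalls. We determine how much branching remains when pruning is free and all counterexamples and cuts are chosen optimally. Fix the number $n$ of existential variables, and suppose that in each clause they occur in one literal, which has a bounded, Lipschitz gradient. The smallest refutation at precision $\delta$ then has $\Theta(\delta^{-(n-3/2)})$ leaves in the worst case for $n\ge3$, and $\delta^{-1}$ leaves up to logarithmic factors for $n=2$. For pruning with $k$ counterexamples at once, we find the exact exponent unless $2\le k\le n/2-1$, where we find it to within $1/6$. For example, it is $k(n-1)/(2k-1)$ when $n/2\le k<n$.
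\end{abstract}

\section{Introduction}

Delta-decision procedures~\cite{gac} solve nonlinear formulas over the reals up to a numerical error $\delta$. Kong, Solar-Lezama and Gao~\cite{ksg} extended them to $\exists\forall$-formulas. Their algorithm keeps a box for the $n$ existential variables. It finds a counterexample, shrinks the box with it, and forgets it. This continues until a fixed point is reached, and then the box is split. They also strengthen the pruning by optimizing the counterexamples locally. They give no bound on the size of the search tree. Splitting down to width $\delta$ would produce about $\delta^{-n}$ leaves.

We ask how much of this branching can be removed by better counterexamples, better pruning and better branching rules. We grant all three for free and count only the leaves of the tree. We also allow a pruning step to combine $k$ counterexamples, so that the algorithm of~\cite{ksg} is the case $k=1$. Free pruning is powerful, since it can consume a large box in any number of thin slices. A lower bound must therefore find, in every large box, a place where all pruning stops.

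Our main class is the \emph{smooth} formulas, in which each clause has one literal involving the existential variables, and that literal has a bounded, Lipschitz gradient. For fixed $n\ge2$ and $k$, consider formulas on the unit cube whose $\delta$-weakening is unsatisfiable. The worst-case number of leaves in the best refutation is of order $\delta^{-\beta}$, with $\beta$ as follows. A star means that our bounds match up to logarithmic factors.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Formulas & Range & Exponent $\beta$\\
\hline
Lipschitz atoms & all $k$ & $n-1$\\
\hline
smooth & $k=1$, $n\ge3$ & $n-3/2$\\
 & $2\le k\le n/2-1$ & between $n-k-2/3$ and $n-k-1/2$\\
 & $k=(n-1)/2$ & $n/2$ \ $(*)$\\
 & $n/2\le k\le n-1$ & $k(n-1)/(2k-1)$ \ $(*)$\\
 & $k\ge n$ & $(n-1)/2$\\
\hline
smooth and convex & all $k$ & $\max(n-k-1,0)$\\
\hline
\end{tabular}
\end{center}

For instance, smooth formulas with $n=3$ have exponents $3/2$, $4/3$ and $1$ for $k=1,2,3$. The lower bounds with $k=1$ hold for every correct run of the algorithm of~\cite{ksg}, with or without local optimization. The upper bounds say that small refutations exist, and do not bound the work needed to find them.

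Section~2 reduces the problem to cutting the cube so that no piece contains a fixed point of pruning. Section~3 gives the branching strategies, and Section~4 constructs the hard formulas.

\paragraph{Related Work.}
Interval methods for quantified constraints were developed in~\cite{ratschan,gmr,hr}, and pruning with an instantiated universal variable appears in~\cite{gmr}. The closest quantitative work is on the cluster problem in global optimization~\cite{dk,wsb,kb}. It estimates, from the convergence order of a bounding scheme, how many boxes are needed near a minimizer. Those estimates concern boxes that are discarded whole, so they do not give lower bounds when pruning runs to a fixed point. The cost of computing such fixed points is studied in~\cite{bknv}, and lower bounds on branch-and-bound trees for integer programs in~\cite{ddm}. We know of no earlier sharp exponents in $\delta$ for branching with free pruning.

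We borrow several tools. Lemma~\ref{lem:stable} adapts the standard description of propagation by a greatest fixed point~\cite{apt}. Lemma~\ref{lem:local} combines Carath\'eodory's reduction with column pivoting~\cite{bg}. Lemma~\ref{lem:count} is a discrete form of known bounds on the singular sets of convex functions~\cite{aac}, proved with Minty's parametrization~\cite{minty}. The theorems of Helly, Carath\'eodory and John can be found in~\cite{mat}.

\section{Preliminaries}

\subsection{Formulas and Instances}

Fix $n\ge2$ and $k\ge1$, and let $x$ range over $X=[0,1]^n$. The positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $n$ and $k$. The precision $\delta\in\mathbb Q^+$ is sufficiently small.

\begin{definition}[Delta-False Formulas]
A $\ucnf$-formula is a finite conjunction of clauses $\forall y\,\bigvee_j f_j(x,y)\ge0$. Here $y$ ranges over a box, and the $f_j$ are computable and $1$-Lipschitz in $x$. Its $\delta$-weakening replaces each $f_j\ge0$ by $f_j\ge-\delta$. The formula is \emph{$\delta$-false} if no $x\in X$ satisfies its $\delta$-weakening.
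\end{definition}

A $\delta$-complete procedure must answer \textbf{unsat} on a $\delta$-false formula. We call a literal that does not involve $x$ a \emph{guard}, and we assume that each clause has at least one other literal.

\begin{definition}[Instances]
Take a clause and a value $y$ that falsifies its guards. The resulting \emph{instance} is the function $g(x)=\min_j(-f_j(x,y))$, where the minimum is over the other literals. It \emph{excludes} the points where $g>0$. A formula is \emph{smooth} if each clause has exactly one literal that is not a guard, and each instance has a $1$-Lipschitz gradient. It is \emph{convex} if, in addition, each instance is convex.
\end{definition}

If the formula is $\delta$-false, then
\begin{equation}\label{eq:margin}
\text{for each $x\in X$ some instance has $g(x)>\delta$.}
\end{equation}
Dividing all atoms by a constant only rescales $\delta$. Our examples may therefore have Lipschitz constants $O(1)$.

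\begin{example}
After scaling, the optimality clause $\forall y\,(h(y)\ge0\vee f(y)-f(x)\ge0)$ is smooth when $f$ is $C^2$. Lyapunov conditions for a template that is linear in its unknown coefficients, as in~\cite{ksg}, are convex.
\end{example}

\subsection{Branch-and-Prune Refutations}

Boxes are closed and axis-parallel, and may have sides of length zero. A \emph{facet} of a box is obtained by fixing one coordinate at an endpoint of its interval. A set is \emph{$k$-covered} if at most $k$ instances together exclude all its points. Points are \emph{independent} if no instance excludes two of them. A set containing $k+1$ independent points is not $k$-covered.

\begin{definition}[Refutations]
A \emph{$k$-refutation} is a finite tree of boxes with root $X$ and empty leaves. Each inner node $B$ either \emph{branches} into the two parts cut out by an axis-parallel hyperplane, or is \emph{pruned} to one box $B'\subseteq B$ such that $B\setminus B'$ is $k$-covered. We write $b_k(\varphi)$ for the least number of leaves in a $k$-refutation of $\varphi$.
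\end{definition}

An iteration of the $\forall$-clause pruning in~\cite[Algorithm~2]{ksg} removes only points excluded by the instance at its counterexample. So every run that answers \textbf{unsat} produces a $1$-refutation.

\begin{definition}[Stable Boxes]
A nonempty box is \emph{stable} if none of its facets is $k$-covered. A box is \emph{prunable} if it contains no stable box.
\end{definition}

\begin{lemma}\label{lem:stable}
The cube $X$ is a union of $b_k(\varphi)$ prunable boxes. Conversely, if successive axis-parallel cuts divide $X$ into $N$ prunable boxes, then $b_k(\varphi)\le N$.
\end{lemma}
\begin{proof}
Apply the cuts of a refutation to $X$, ignoring its pruning steps. This gives one box for each leaf, and these boxes cover $X$. Suppose that one of them contains a stable box $S$. A pruning step applied to a box containing $S$ keeps a point of every facet of $S$, so its result still contains $S$. Thus $S$ survives along the path to the leaf, which is impossible.

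For the converse, let $B$ be prunable. Consider the boxes reachable from $B$ by finitely many exact steps, each of which takes the box hull of the points not excluded by $k$ chosen instances. Exact steps are monotone, so any two reachable boxes contain a common reachable box. If none is empty, their intersection $S$ is a nonempty box, and there are reachable boxes arbitrarily close to $S$. Some facet of $S$ is $k$-covered, and by continuity so is a neighborhood of that facet. One more step, applied to a reachable box close enough to $S$, removes the facet. This is a contradiction, so $B$ can be pruned to the empty set. \qed
\end{proof}

This already settles the case of unrestricted clauses. A \emph{column} is a box whose first interval is $[0,1]$.

\begin{proposition}\label{prop:general}
Every $\delta$-false formula has $b_k\lesssim\delta^{-(n-1)}$. This order is attained by one clause with two affine literals.
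\end{proposition}
\begin{proof}
Cut $X$ into columns whose cross-sections have diameter at most $\delta$. By~\eqref{eq:margin}, each cross-section is $1$-covered, so each column is prunable.

Now let $s=\sum_jx_j$ and take $\forall y\in[0,n]\,(s-y-2\delta\ge0\vee y-s-2\delta\ge0)$, which is $\delta$-false. An axis-parallel segment of length $4k\delta$ contains $k+1$ independent points, so a two-dimensional square of that side is stable. A prunable box therefore has at most one side longer than $4k\delta$, and its volume is $O(\delta^{n-1})$. \qed
\end{proof}

\section{Branching Strategies}

On a cube of side about $\sqrt\delta$, smooth instances are nearly affine. We first bound the branching needed in one such cube, and then show that few cubes are expensive.

\subsection{Branching in One Cube}

\begin{definition}[Certificates]
A \emph{certificate} for a cube $Q$ is a list of affine functions $h_0,\dots,h_m$, with $m\le n$, such that each $h_i$ lies below some instance on $Q$, and some convex combination of the $h_i$ is at least $\delta/2$ on $Q$. Let $M$ be the matrix with rows $\nabla h_i-\nabla h_0$, $1\le i\le m$. The \emph{slope} is the number $w\ge0$ such that $w^k$ is the largest absolute value of a $k\times k$ minor of $M$. If $m<k$, then $w=0$.
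\end{definition}

\begin{lemma}\label{lem:local}
Let $k\le n-1$, and let a cube $Q$ of side $r$ have a certificate of slope $w$. Then $Q$ can be cut into $O((1+wr/\delta)^{n-k-1})$ prunable boxes. If $wr\le c\delta$, then $Q$ is $k$-covered.
\end{lemma}
\begin{proof}
Choose $k$ columns of $M$ greedily, each as far as possible from the span of the earlier ones. The distances satisfy $d_1\ge\dots\ge d_k$, and the Cauchy--Binet formula gives $d_k^k\le d_1\cdots d_k\lesssim w^k$. Let $J$ index the first $k-1$ choices. Then every column of $M$ is within $O(w)$ of the span of the columns in $J$. Rename the coordinates so that $1,2\notin J$.

Cut each of the $n-k-1$ coordinates outside $J\cup\{1,2\}$ into $O(1+wr/\delta)$ intervals of length at most $c\delta/w$. Let $P$ be a resulting box. Project the corresponding columns of $M$ onto the span of the columns in $J$, keeping $h_0$ and the values of all $h_i$ at the center of $P$. For small $c$, this changes each $h_i$ by at most $\delta/8$ on $P$. After subtracting $\delta/8$ we have affine functions $h_i'\le h_i$, and a convex combination $\sum_{i\in I}\alpha_ih_i'$ with positive weights that is positive on $P$.

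Consider $D=\sum_{i\in I}\mu_ih_i'$, where $\mu\ne0$, $\sum\mu_i=0$, and $D$ does not depend on the coordinates in $J$. These are $k$ homogeneous linear conditions on $\mu$. Because of the projection, they imply that $D$ depends only on $x_1,x_2$. On any set where $D\ge0$, we can move $\alpha$ in the direction $\mu$ until a weight vanishes, and the combination stays positive. Where $D\le0$, we use $-\mu$. Either way $I$ shrinks. We apply this in three stages.
\begin{enumerate}
\item While $|I|\ge k+3$, we can choose $D$ constant, and $I$ shrinks on all of $P$.
\item If $|I|=k+2$, we can choose $D$ to depend only on $x_1$. Cut $P$ where $D$ changes sign, if it does. On each part we now have $|I|\le k+1$.
\item If $|I|=k+1$ on a part, choose any $D$ as above. An affine function of $x_1,x_2$ cannot alternate strictly in sign around the four corners of a rectangle. So every sub-box has a facet on which $D\ge0$ or $D\le0$. On that facet we reach $|I|\le k$.
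\end{enumerate}
A set on which $|I|\le k$ is $k$-covered. Hence $P$ splits into at most two prunable boxes.

If $wr\le c\delta$, we can project all the columns outside $J$ without cutting $Q$. Then every $D$ is constant, and we reach $|I|\le k$ on all of $Q$. \qed
\end{proof}

\subsection{Counting the Expensive Cubes}

\begin{lemma}\label{lem:count}
Let $\varphi$ be smooth and $\delta$-false, and let $k\le n$. Divide $X$ into a grid of cubes $Q$ of side $r\le\sqrt{\delta/n}$. The cubes have certificates whose slopes satisfy $w_Q\lesssim1$ and $\sum_Qw_Q^k\lesssim r^{k-n}$.
\end{lemma}
\begin{proof}
For $z\in X$, take an instance with $g(z)>\delta$. On $X$ it lies above
\[
g(z)+\nabla g(z)\cdot(x-z)-|x-z|^2=u_z(x)-|x|^2,
\]
where $u_z$ is affine and $|\nabla u_z|\lesssim1$. By compactness, the maximum $G$ of finitely many $u_z$ satisfies $G(x)>|x|^2+\delta$ on $X$.

Let $o$ be the center of $Q$, and let $t$ be the affine function $|x|^2-|x-o|^2$. Let $x_Q$ minimize $G-t$ on $Q$. Some subgradient $p$ of $G$ at $x_Q$ satisfies $(p-\nabla t)\cdot(x-x_Q)\ge0$ on $Q$. By Carath\'eodory's theorem, $p$ is a convex combination of the gradients of at most $n+1$ functions $u_0,\dots,u_m$ that attain the maximum at $x_Q$. The same combination of the $u_i-t$ exceeds $\delta$ on $Q$. Since $|x-o|^2\le\delta/4$ on $Q$, the functions $h_i=u_i-t-\delta/4$ form a certificate, and $w_Q\lesssim1$.

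Let $\Delta_Q$ be the convex hull of the $\nabla u_i$, and let $U_Q$ be the $r$-neighborhood of $x_Q+\Delta_Q$. If $w_Q>0$, then $\Delta_Q$ contains a $k$-simplex of $k$-volume at least $w_Q^k/k!$. So $U_Q$ has volume $\gtrsim w_Q^kr^{n-k}$. For $p\in\Delta_Q$ and $p'\in\Delta_{Q'}$, convexity of $G$ gives $(p-p')\cdot(x_Q-x_{Q'})\ge0$, and hence
\[
|x_Q-x_{Q'}|\le|(x_Q+p)-(x_{Q'}+p')|.
\]
Thus $U_Q$ meets $U_{Q'}$ only if $|x_Q-x_{Q'}|\le2r$. The sets $U_Q$ therefore have bounded overlap. They lie in a ball of radius $O(1)$, so their volumes sum to $O(1)$. \qed
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Every smooth $\delta$-false formula satisfies
\[
b_k\lesssim
\begin{cases}
\delta^{-(n-k-1/2)}&\text{if } k<n/2,\\
\delta^{-n/2}\log(1/\delta)&\text{if } k=n/2,\\
\delta^{-k(n-1)/(2k-1)}&\text{if } n/2<k<n,\\
\delta^{-(n-1)/2}&\text{if } k\ge n.
\end{cases}
\]
Every convex $\delta$-false formula satisfies $b_k\lesssim\delta^{-\max(n-k-1,0)}$.
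\end{theorem}
\begin{proof}
Let $k<n/2$, so that $n-k-1\ge k$. Apply Lemma~\ref{lem:count} with $r$ of order $\sqrt\delta$, and Lemma~\ref{lem:local} in each cube. Up to a constant, the number of boxes is at most
\[
\sum_Q\Big(1+\frac{w_Q}{\sqrt\delta}\Big)^{n-k-1}
\lesssim\delta^{-n/2}+\delta^{-(n-k-1)/2}\sum_Qw_Q^k
\lesssim\delta^{-(n-k-1/2)}.
\]

Let $n/2\le k<n$, and let $a$ be a power of two of order $\delta^{k/(2k-1)}$. Call a dyadic cube \emph{bad} if it is not $k$-covered. By the two lemmas, there are $O(r^{2k-n}\delta^{-k})$ bad cubes of side $r\le a$, and none of side less than $c\delta$. Summing over $r$ gives $O(a^{2k-n}\delta^{-k})=O(a^{1-n})$ bad cubes, with an extra factor $\log(1/\delta)$ if $n=2k$. Cut $X$ into $a^{1-n}$ columns. Cut the bad cubes of side $a$ out of each column, and subdivide them dyadically until all parts are $k$-covered. The other pieces are stacks of $k$-covered cubes. They are prunable, because each cross-section lies in one such cube. Each bad cube adds $O(1)$ pieces, which proves the two middle bounds.

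Let $k\ge n$. Use the columns of a grid as in Lemma~\ref{lem:count}, with $r$ of order $\sqrt\delta$. Each cross-section lies in a cube with a certificate, so its convex subsets $\{h_i\le0\}$ have no common point. By Helly's theorem in dimension $n-1$, at most $n$ of them already have none. So every column is prunable.

Finally, convex instances lie above their tangent planes. Take these planes as the $u_z$, with $t=0$ and $Q=X$. The minimization argument in Lemma~\ref{lem:count} then gives a certificate for $X$ of slope $O(1)$. Lemma~\ref{lem:local} gives the bound for $k\le n-1$, and $b_k$ does not increase with $k$. \qed
\end{proof}

\section{Lower Bounds}

Each construction uses $k+1$ affine forms that sum to zero. Their maximum is nonnegative, and it vanishes on a flat that we call a \emph{valley}. Near the valley all $k+1$ forms are needed to exclude every point.

\subsection{One Valley}

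Let $L_i(x)=\sum_{t=1}^nt^{i-1}(x_t-\frac12)$. For $0\le j\le n-1$, put
\[
\cL_j=\{L_1,\dots,L_j,-(L_1+\dots+L_j)\},\qquad V_j=\{L_1=\dots=L_j=0\},
\]
so that $\cL_0=\{0\}$ and $V_0=\mathbb R^n$. Any $j$ columns of the coefficient matrix of $L_1,\dots,L_j$ are independent, since they form a Vandermonde matrix. Hence a $d$-dimensional space of directions of $V_j$ cannot be supported on fewer than $j+d$ coordinates. Compactness of the set of such spaces gives the following fact.

\begin{enumerate}
\item[(F)] A $d$-dimensional ball of radius $t$ in $V_j$, with $d\ge1$, extends at least $ct$ on both sides of its center in at least $j+d$ coordinates.
\end{enumerate}

An \emph{$s$-test set} for $\cL_j$ consists of points $x_\lambda$, one for each $\lambda\in\cL_j$, such that every form of $\cL_j$ other than $\lambda$ equals $-s$ at $x_\lambda$. Then $\lambda(x_\lambda)=js$.

\begin{lemma}\label{lem:test}
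Let $z\in V_j$, let $s>0$, and let $J$ be a set of $j+2$ coordinates. There is a box centered at $z$, with sides $O(s)$ in $J$ and zero elsewhere, each of whose facets contains an $s$-test set for $\cL_j$.
\end{lemma}
\begin{proof}
The directions of $V_j$ supported on $J$ form a plane $\Pi$. Any two coordinates in $J$ are linearly independent on $\Pi$, since otherwise a nonzero vector of $\Pi$ would be supported on $j$ coordinates. Take the box hull of the disc of radius $Cs$ about $z$ in $z+\Pi$. A facet that fixes a coordinate of $J$ touches the disc at one point. By the pairwise independence, the other $j+1$ coordinates in $J$ of that point are at least $cCs$ away from the ends of their intervals. Moving $j$ of them by $O(s)$ gives $L_1,\dots,L_j$ the values required for a test set. For large $C$ we stay in the facet. Each remaining facet is the whole box. \qed
\end{proof}

\begin{theorem}[Affine Instances]\label{thm:affine}
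For $k\le n-2$, the convex $\delta$-false formula with instances $\lambda+2\delta$, $\lambda\in\cL_k$, has $b_k\gtrsim\delta^{-(n-k-1)}$.
\end{theorem}
\begin{proof}
The points of a $2\delta$-test set are independent, so the boxes of Lemma~\ref{lem:test} with $j=k$ and $s=2\delta$ are stable. By (F), if $B$ is prunable then $B\cap V_k$ contains no two-dimensional disc of radius $C\delta$.

By John's theorem, a $d$-dimensional compact convex set contains an ellipsoid whose $d$-fold dilate contains the set. If the set contains no such disc, all semi-axes but one are shorter than $C\delta$. So a compact convex $K\subseteq V_k$ without such a disc satisfies
\begin{equation}\label{eq:john}
\operatorname{vol}_{n-k}(K)\lesssim\operatorname{diam}(K)\,\delta^{n-k-1}.
\end{equation}
Since $\operatorname{vol}_{n-k}(X\cap V_k)\gtrsim1$, Lemma~\ref{lem:stable} completes the proof. \qed
\end{proof}

\subsection{An Interrupted Valley}

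In the previous example, pruning can travel along the valley in one direction. We now prevent this by interrupting the valley at short intervals. Inside an interruption, $k$ instances are enough locally, but they do not reach far.

\begin{theorem}[Few Counterexamples]\label{thm:few}
Let $k\le n-2$. There is a smooth $\delta$-false formula with $2k+2$ clauses, quadratic in $x$, such that
\[
b_k\gtrsim\delta^{-(n-3/2)}\ \text{ if }k=1,\qquad
b_k\gtrsim\delta^{-(n-k-2/3)}\ \text{ if }k\ge2.
\]
\end{theorem}
\begin{proof}
Let $\rho=\delta^{1/2}$ if $k=1$, and $\rho=\delta^{1/3}$ otherwise. Let $\ell=A\rho$ for a large constant $A$. Take a cubic lattice of spacing $20\ell$ in $V_k$, and let $d(y)$ be the distance from $y$ to the lattice. With $y$ ranging over $X$, the instances are
\[
\begin{array}{lll}
\text{(i)}&\lambda(x)+2\delta-|x-y|^2&\quad\text{for }\lambda\in\cL_k\text{ and }d(y)<2\ell,\\
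\text{(ii)}&2\delta-|x-y|^2&\quad\text{for }\ell<d(y)<4\ell,\\
\text{(iii)}\ &\rho\lambda(x)+2\delta-|x-y|^2&\quad\text{for }\lambda\in\cL_{k-1}\text{ and }d(y)>3\ell.
\end{array}
\]
The conditions on $d(y)$ are expressed by guards. The three ranges still overlap after weakening, so the choice $y=x$ shows that the formula is $\delta$-false.

Call the components of $\{z\in V_k:d(z)\le\ell/2\}$ \emph{cores}. The cores inside $X$ have total $(n-k)$-volume $\gtrsim1$. Let $B$ be prunable. We show that $B$ covers only $O(\ell\delta^{n-k-1})$ of this volume, which proves the theorem.

\smallskip\noindent\emph{The box $B$ covers little of each core.}
Let $x$ be within $O(\delta)$ of a core. An instance of type (ii) or (iii) has $|x-y|\ge\ell/3$, and its other terms are $O(\delta)$. It is therefore negative at $x$ when $A$ is large. So the points of a $2\delta$-test set for $\cL_k$ near a core are still independent. As in Theorem~\ref{thm:affine}, inequality~\eqref{eq:john} shows that $B$ meets each core in volume $O(\ell\delta^{n-k-1})$.

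\smallskip\noindent\emph{The box $B$ meets $O(1)$ cores.}
It suffices to rule out a segment of length $H\ell$ in $B\cap V_k$, for a large constant $H$. Every part of length $12\ell$ of such a segment contains a point with $d\ge6\ell$. Choose two such points $u,v$ in its middle half, with $|u-v|\ge H\ell/4$. By (F), the unit direction of the segment has size at least $c$ in each coordinate of a set $J$ with $|J|=k+1$.

Apply Lemma~\ref{lem:test} at $u$ and at $v$, with this $J$, with $j=k-1$ and with $s=2\rho^2$. Let $S$ be the box hull of the two resulting boxes. In each coordinate of $J$, the box $B$ extends at least $cH\ell/4$ beyond $u$ and $v$, so $S\subseteq B$. We claim that $S$ is stable.

A facet $\Phi$ of $S$ contains a facet of one of the two small boxes. Hence it contains a $2\rho^2$-test set for $\cL_{k-1}$, consisting of $k$ points within $O(\rho^2)$ of $u$ or of $v$. At these points $d\ge5\ell$, and all forms of $\cL_k$ are $O(\rho^2)$. So instances of types (i) and (ii) are at most $O(\rho^2)-\ell^2<0$ there. An instance of type (iii) excludes at most one test point. This is trivial for $k=1$, and for $k\ge2$ it follows from $\rho\cdot2\rho^2=2\delta$.

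If an instance of type (iii) excludes a test point $x_0$, then $|x_0-y|^2<2k\delta$. Its value at distance $t$ from $x_0$ is at most $2k\delta+O(\rho t)-(t-\sqrt{2k\delta})^2$, which is negative for $t\ge C\rho$. Since $|J|\ge2$, the facet $\Phi$ has diameter at least $cH\ell/4$. For large $H$, it has a point at distance at least $C\rho$ from all the test points. This gives $k+1$ independent points in $\Phi$. So $S$ is stable, a contradiction. \qed
\end{proof}

\subsection{Valleys at Every Scale}

For $k\ge n/2$, the strategy of Theorem~\ref{thm:upper} prunes along long thin boxes. To defeat all such boxes, we place valleys of many shapes and sizes at random. A thin box that is too long will cross two valleys matched to its cross-section, and the part between them will be stable.

Let $k\le n-1$ and $\sigma=3k\sqrt\delta$. To each $y\in X$ we will assign affine forms $\lambda$ that sum to zero, and we take the instances
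\begin{equation}\label{eq:ball}
\lambda(x)+2\delta-|x-y|^2 .
\end{equation}
This guarantees~\eqref{eq:margin}. A \emph{background} instance has $\lambda=0$. It excludes a ball of diameter less than $3\sqrt\delta$, so we have the following fact.

\begin{enumerate}
\item[(B)] A segment of length $\sigma$ on which only background instances can be positive contains $k+1$ independent points.
\end{enumerate}

\paragraph{Gadgets.}
A \emph{type} consists of an ordering of the coordinates and powers of two $\sigma\le\rho_2\le\dots\le\rho_{k+1}\le1$. Its \emph{size} is $\rho=\rho_{k+1}$. There are $O(\log^k(1/\delta))$ types. When working with a type, we number the coordinates in its order.

A \emph{gadget} of this type with center $o$ occupies the \emph{zone} $o+[-20\rho,20\rho]^n$. For $y$ in the zone and $2\le i\le k$, let $t_i(y)$ be a nearest point to $y_i$ in $o_i+20\rho_i\mathbb Z$. We assign to $y$ the forms
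\begin{gather*}
\lambda_i=\rho_i(x_i-t_i(y))\quad(2\le i\le k),\\
\lambda_{k+1}=\rho\,(x_1+x_{k+1}-o_1-o_{k+1}),\qquad
\lambda_1=-(\lambda_2+\dots+\lambda_{k+1}).
\end{gather*}
These have $|\lambda_i(y)|\lesssim\rho^2$ and $|\nabla\lambda_i|\lesssim\rho$. So there is a constant $R\ge1$ such that the zone, and every point excluded by the gadget, lies at distance less than $R\rho$ from $o$. We will place gadgets so that any two satisfy
\begin{equation}\label{eq:sep}
|o-o'|\ge2R(\rho+\rho').
\end{equation}
Points $y$ outside all zones get the background instance.

A \emph{valley point} of the gadget is a point $z$ with
\[
\|z-o\|_\infty\le11\rho,\qquad z_i\in o_i+20\rho_i\mathbb Z\ \ (2\le i\le k),\qquad z_1+z_{k+1}=o_1+o_{k+1}.
\]
Its \emph{test points} $x^1,\dots,x^{k+1}$ differ from $z$ only in the coordinates $2,\dots,k+1$. They are defined by $\lambda_i(x^j)=-2\delta$ for $i\ne j$, using the forms assigned to $z$. They satisfy $|x^j_i-z_i|\le2k\delta/\rho_i\le\rho_i$. A gadget \emph{crosses} a box if the box contains one of its valley points together with the test points.

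\begin{lemma}\label{lem:cross}
Suppose that all sides of $B$ except the first have length at most $\sigma$. If $B$ is crossed by two gadgets whose orderings start with that coordinate, then $B$ is not prunable.
\end{lemma}
\begin{proof}
We first show that the test points of a valley point $z$ are independent. Other gadgets do not exclude them, by~\eqref{eq:sep}. Neither does the background, since they lie at least $8\rho$ inside the zone. For $y$ in the zone, write $t_i(y)=z_i+20\rho_im_i$ with integers $m_i$. If all $m_i$ vanish, the instance with the form $\lambda_j$ can exclude only $x^j$. Otherwise put $T=\sum_i\rho_i^2m_i^2\ge\sigma^2$. At a test point $x$, each form assigned to $y$ is at most $2k\delta+20T$. Also $|x_i-y_i|\ge9\rho_i|m_i|$ for $2\le i\le k$. So the instance is at most $(2k+2)\delta-61T<0$.

Let $z,z'$ be the valley points of the two crossings, and let $S$ be the part of $B$ between $x_1=z_1$ and $x_1=z_1'$. The two end facets of $S$ contain the test points. Every other facet contains a segment parallel to the first axis that runs from one zone to the other. By~\eqref{eq:sep}, this segment passes through the shell $R\rho\le|x-o|\le2R\rho$ of the first gadget, where no gadget excludes anything. Since $R\rho\ge\sigma$, fact (B) applies. So $S$ is stable. \qed
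\end{proof}

Let $\Omega$ be the set of points of $X$ that are at distance at least $5R\rho$ from the center of each gadget, where $\rho$ is the size of that gadget. For a box $B$, order the coordinates so that its sides are $a_1\ge\dots\ge a_n$. Let $e(B)$ be the measure of the projection of $B\cap\Omega$ onto the first axis. A \emph{grid box} is a box in $X$ of positive volume whose endpoints are multiples of $1/\lceil\delta^{-n}\rceil$.

\begin{lemma}\label{lem:random}
Gadgets can be placed, subject to~\eqref{eq:sep}, so that $\operatorname{vol}(\Omega)\ge1/2$ and every prunable grid box $B$ that meets $\Omega$ satisfies
\[
a_2\le\sigma,\qquad e(B)\,(a_2\cdots a_k)^2\,a_{k+1}<D:=C_0\,\delta^k\log^{k+1}(1/\delta).
\]
Here $C_0$ is a constant, and the empty product is $1$.
\end{lemma}
\begin{proof}
Let $\eta=c/\log^k(1/\delta)$. Process the types in nonincreasing order of size. For a type of size $\rho$, make $N=\lfloor\eta\rho^{-n}\rfloor$ trials. Each trial draws a center independently and uniformly from $[-11,12]^n$, and keeps the gadget if~\eqref{eq:sep} is preserved. Each type removes volume $O(\eta)$ from $\Omega$. So for small $c$ we always have $\operatorname{vol}(\Omega)\ge1/2$.

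If $B$ meets $\Omega$ and $a_2>\sigma$, then $B$ contains a two-dimensional square of side $\sigma$ that meets $\Omega$. No gadget excludes a point of this square, so it is stable by (B). This proves the first inequality.

Now fix a grid box $B$ with center $q$ and with $a_2\le\sigma$. Put
\[
e_0=D/((a_2\cdots a_k)^2a_{k+1}).
\]
We bound the probability that $e(B)\ge e_0$ and $B$ is prunable. We may assume $e_0\le1$, and then $a_{k+1}\ge D/\sigma^{2k-2}\ge2\sigma^2$. So there is a type with the coordinate order of $B$ and with $\sigma^2/a_i\le\rho_i<2\sigma^2/a_i$ for $2\le i\le k+1$.

Consider a trial of this type. Let $\Omega'\supseteq\Omega$ be defined like $\Omega$, from the gadgets kept so far. Let $E$ be the projection of $B\cap\Omega'$ onto the first axis. Call the trial a \emph{success} if its center satisfies
\begin{gather*}
|o_i-q_i|\le10\rho\quad(2\le i\le n),\qquad o_1+o_{k+1}-q_{k+1}\in E,\\
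\operatorname{dist}(o_i-q_i,\,20\rho_i\mathbb Z)\le a_i/4\quad(2\le i\le k).
\end{gather*}
In that case there is a valley point $z$ with $z_1=o_1+o_{k+1}-q_{k+1}$, with $|z_i-q_i|\le a_i/4$ for $2\le i\le k$, and with $z_i=q_i$ for $i>k$. Since $2k\delta/\rho_i\le a_i/4$, its test points lie in $B$. Moreover, some point of $B\cap\Omega'$ has first coordinate $z_1$, and this point lies in the zone. Every earlier gadget has size $\rho'\ge\rho$, so
\[
|o-o'|\ge5R\rho'-R\rho\ge2R(\rho+\rho').
\]
Thus the gadget of a successful trial is kept, and it crosses $B$.

The set of successful centers has volume
\[
|E|\,(20\rho)^{n-k}\prod_{i=2}^k\frac{\rho\,a_i}{2\rho_i}
\ \gtrsim\ \rho^n\,|E|\,\frac{(a_2\cdots a_k)^2a_{k+1}}{\delta^k}.
\]
So whenever $|E|\ge e_0$, the conditional probability of success is at least $p=c\rho^nD/\delta^k$. If $e(B)\ge e_0$, then $|E|\ge e_0$ holds at every trial. We may assume $p\le1$, since otherwise this event is impossible. As $\eta\rho^{-n}p\gtrsim C_0\log(1/\delta)$, the number $N$ is large, and $\lfloor N/2\rfloor p\gtrsim C_0\log(1/\delta)$.

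By Lemma~\ref{lem:cross}, if $B$ is prunable then one of the two halves of the trials has no success. The probability that this happens while $e(B)\ge e_0$ is at most $2(1-p)^{\lfloor N/2\rfloor}\le2\delta^{cC_0}$. There are $O(\delta^{-2n^2})$ grid boxes, so a union bound finishes the proof when $C_0$ is large. \qed
\end{proof}

\begin{theorem}[Many Counterexamples]\label{thm:many}
There is a smooth $\delta$-false formula with one clause, one literal and one universal variable, such that
\[
b_k\gtrsim
\begin{cases}
\delta^{-n/2}/\log^{k+1}(1/\delta)&\text{if } k\le n/2,\\
\delta^{-k(n-1)/(2k-1)}/\log^{k+1}(1/\delta)&\text{if } n/2\le k<n,\\
\delta^{-(n-1)/2}&\text{if } k\ge n.
\end{cases}
\]
\end{theorem}
\begin{proof}
For $k\ge n$, use only background instances. By (B), a prunable box has $a_2\le\sigma$, so its volume is $O(\delta^{(n-1)/2})$.

For $k<n$, place gadgets as in Lemma~\ref{lem:random}. Shrinking a box to the grid loses volume $O(\delta^n)$. It therefore suffices to bound $\operatorname{vol}(B\cap\Omega)$ for a prunable grid box $B$ that meets $\Omega$. Write $e=e(B)$, $P=a_2\cdots a_k$ and $a=a_{k+1}$. We have
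\[
\operatorname{vol}(B\cap\Omega)\le ePa^{n-k},\qquad eP^2a<D,\qquad a^{k-1}\le P,\qquad a\le\sigma,\qquad e\le1.
\]
If $n\ge2k$, then $ePa^{n-k}\le eP^2a\,\sigma^{n-2k}\lesssim\delta^{n/2}\log^{k+1}(1/\delta)$. If $n\le2k$, put $\theta=(n-1)/(2k-1)\in(\frac12,1]$. Then
\[
D^\theta\ge(eP^2a)^\theta\ge eP\,a^{(k-1)(2\theta-1)+\theta}=ePa^{n-k}.
\]
Since $\operatorname{vol}(\Omega)\ge1/2$, Lemma~\ref{lem:stable} gives the bounds.

It remains to write the instances as a formula. Each instance~\eqref{eq:ball} has the form $r-|x-v|^2$ with $|v|\lesssim1$. By compactness, finitely many of them satisfy~\eqref{eq:margin}. We can lower these slightly on $X$ to make $r$ and $v$ rational. Take the clause $\forall y\in[0,1]\,(|x-v(y)|^2-r(y)\ge0)$, where $v(y)$ and $r(y)$ are piecewise linear. The path $v(y)$ visits the centers in turn, and moves only while $r(y)=0$. At each center, $r(y)$ rises to the required value and returns to zero. This clause is $\delta$-false. Each of its instances excludes a subset of the points excluded by an original instance, so stable boxes remain stable. \qed
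\end{proof}

Proposition~\ref{prop:general} and Theorems~\ref{thm:upper}--\ref{thm:many} give the table in Section~1. For pruning with one counterexample at a time, they give the following.

\begin{corollary}
The largest value of $b_1$ over smooth $\delta$-false formulas is $\Theta(\delta^{-(n-3/2)})$ for $n\ge3$. For $n=2$, it lies between $c\,\delta^{-1}/\log^2(1/\delta)$ and $C\delta^{-1}$. Over convex $\delta$-false formulas it is $\Theta(\delta^{-(n-2)})$.
\end{corollary}

\section{Conclusion}

On smooth formulas with $n\ge3$, the best possible counterexamples and branching rules lower the exponent of the search tree in~\cite{ksg} from $n$ to $n-3/2$, and no further. Combining counterexamples lowers it more, but never below $(n-1)/2$. These limits concern procedures that branch and prune on axis-parallel boxes, and the hard formulas depend on $\delta$. In Theorems~\ref{thm:affine} and~\ref{thm:few} only their numerical constants do, while in Theorem~\ref{thm:many} their length does as well. The exponents are exact for $k=1$ in every dimension, and for every $k$ when $n\le5$. We leave open the gap of $1/6$ for $2\le k\le n/2-1$.

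\end{document}
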